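# Efficient Inference under Nonmonotone Item Nonresponse with Many Weakly Dependent Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $p$ modalities can be missing on its own, there are $2^p$ patterns, and the efficient estimator attaches a different function to each. The restricted ANOVA hierarchy (RAY) of Xu, Testa, Lei and Roeder approximates this estimator in closed form, but their bound on its efficiency loss grows exponentially with $p$.

We show that interactions of bounded order give near-efficiency whatever $p$ is. We assume bounded dependence among modalities (spectral independence) and a complete-case probability of at least $\pi_0$. The missing-at-random mechanism is known, and its incomplete-pattern probabilities are within constant factors of independent item nonresponse with response rates bounded away from one. For every Z-estimation target, the best order-$k$ estimator of RAY form then has relative efficiency at least $1-C\log(e/\pi_0)/(k+1)$, with $C$ free of $p$. An order proportional to $\log(1/\pi_0)$ is also necessary.

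We next take binary modalities with cell probabilities bounded below, under a fixed completely-at-random design. Here uniformly efficient estimation of bounded means from $N$ units is possible if and only if $\log p=o(\log N)$. No imputation model, smoothness or sparsity is needed. Finally, for targets involving few modalities, we remove the complete-case requirement under a further condition on maximal correlations.

## 1. Introduction

Surveys, health records and multi-omics studies measure many variables and lose each of them for some units. Most incomplete records then have a pattern of their own. Semiparametric theory identifies the efficient estimator, but that estimator involves exponentially many high-dimensional conditional expectations. Xu et al. (2025) arrange these in a hierarchy indexed by subsets of modalities, and suggest truncation as a possible route to large problems. This paper bounds what truncation costs. It also determines how many modalities efficient inference can accommodate.

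**Full data and target parameter.** Let $Z=(Z_1,\dots,Z_p)\sim P$, with each modality in an arbitrary measurable space. Write $Z_r=(Z_j)_{j\in r}$ and $\mathcal A_rf=\mathbb E[f\mid Z_r]$. The target $\theta^\star\in\mathbb R^d$ solves $\mathbb E\psi^F(Z,\theta^\star)=0$. We put $\psi=\psi^F(Z,\theta^\star)$ and assume that it is square-integrable. As in Xu et al. (2025), efficiency is measured for the given $\psi^F$.

**Dependence among modalities.** We require the variance of an additive function to be at most a constant times its value under independence, also after conditioning.

**Assumption 1** (Bounded dependence). There is $\eta\ge1$ such that, for all $s\subseteq[p]$ and all $a_j\in L^2(Z_{s\cup\{j\}})$, $j\notin s$, with $\mathcal A_sa_j=0$,
$$\Big\|\sum_{j\notin s}a_j\Big\|^2\le\eta\sum_{j\notin s}\|a_j\|^2 .$$

This is the *spectral independence* of Anari et al. (2020). The constant $\eta$ need not be close to one.

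**Example 1.**

(a) The conditional maximal correlations used by Xu et al. (2025) give
$$\rho_{ij}=\max_{s\not\ni i,j}\|\mathcal A_{s\cup\{i\}}\mathcal A_{s\cup\{j\}}-\mathcal A_s\|,\qquad \Gamma=\max_i\sum_{j\ne i}\rho_{ij}.$$
Since $|\langle a_i,a_j\rangle|\le\rho_{ij}\|a_i\|\|a_j\|$, one may take $\eta=1+\Gamma$.

(b) If $P$ has a density between $m_->0$ and $m_+$ with respect to a product law, comparison of conditional variances gives $\eta=m_+/m_-$. The density is otherwise arbitrary.

(c) For jointly Gaussian scalar modalities, the condition number of the covariance matrix is a valid $\eta$. To see this, expand in Hermite polynomials and use that entrywise powers of a correlation matrix do not increase its norm.

**Missingness mechanisms.** We observe $N$ independent copies of $(R,Z_R)$, where $R\subseteq[p]$ is the pattern. Fix $q<1$ and response rates $q_j\in(0,q]$. Independent item nonresponse has pattern probabilities
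$$b_r=\prod_{j\in r}q_j\prod_{j\notin r}(1-q_j).$$

**Assumption 2** (Item nonresponse with positivity). The data are missing at random (MAR), with known propensities $\mathbb P(R=r\mid Z)=\pi_r(Z_r)$. There are $\alpha\in(0,1]$, $K\ge1$ and $\pi_0\in(0,1)$ such that, almost surely:

(a) $\pi_r(Z_r)\ge\alpha b_r$ for all $r$, and $\pi_r(Z_r)\le K\alpha b_r$ for $r\ne[p]$;

(b) $\pi_{[p]}(Z)\ge\pi_0$.

**Example 2.** In the *standard design*, a random fraction $\pi_0$ of units is measured completely, and the others answer each item independently with probability $q$:
$$\pi_r=(1-\pi_0)q^{|r|}(1-q)^{p-|r|}+\pi_0\mathbb I(r=[p]).\tag{1}$$
The data are then missing completely at random (MCAR), and $K=1$. Assumption 2 also allows $\pi_r(Z_r)=b_rm_r(Z_r)$ for $r\ne[p]$, with arbitrary measurable functions $m_r$ valued in $[(1-\pi_0)/K,\,1-\pi_0]$.

**Semiparametric efficiency lower bound.** Define
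$$\mathcal M=\sum_r\pi_r(Z_r)\mathcal A_r,\qquad V^\star=\mathbb E[\psi(\mathcal M^{-1}\psi)^\top].$$
The efficiency bound is $A^{-1}V^\star A^{-\top}$, where $A$ is the Jacobian of $\mathbb E\psi^F(Z,\theta)$ at $\theta^\star$ (Robins et al., 1994; Tsiatis, 2006, Chapter 10). Every observed-data function $\varphi$ satisfies
$$\mathbb E[\varphi\mid Z]=\psi\quad\Longrightarrow\quad\mathbb V(\varphi)\succeq V^\star.\tag{2}$$
Indeed, in the scalar case, with $h=\mathcal M^{-1}\psi$, we have $V^\star=\mathbb E[\varphi\,\mathcal A_Rh]\le\{\mathbb V(\varphi)V^\star\}^{1/2}$.

### 1.1 Related work

**Semiparametric theory and nonmonotone missingness.** Berrett (2024) attains the efficiency bound for mean functionals by iterated kernel regression, in fixed dimension and under smoothness conditions. Restricting the augmentation to a finite-dimensional class is standard practice (Tsiatis, 2006; Sun and Tchetgen Tchetgen, 2018), and gives optimality within that class. Robins and Ritov (1997) explain why pointwise efficiency can be misleading in high dimensions. We know of no earlier bound on the cost of truncating the augmentation that is uniform in $p$, in the target and over a nonparametric class of dependent laws.

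**Imputation-based inference.** The estimators of Angelopoulos et al. (2023) and Xu et al. (2025) remain valid for arbitrary imputation functions. Xu et al. prove that RAY with exact imputations is efficient for monotone patterns, and under certain independence conditions. Otherwise they bound the loss using a maximal correlation multiplied by a combinatorial constant. In design (1), that constant is at least $(1-\pi_{[p]})2^p$. Sell et al. (2024) use ANOVA sparsity as a modelling assumption for classification with missing features. Here low-order structure is a conclusion.

**Low-degree approximation under dependence.** Our analytic method is adapted from this literature. Klartag and Putterman (2023) proved that a Rayleigh quotient is monotone under Gaussian convolution. Chandrasekaran et al. (2026) used the erasure process of Chen and Eldan (2022) to show that functions orthogonal to low-degree polynomials decay under erasure, for spin systems satisfying Poincaré inequalities.

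For strongly log-concave measures, dimension-free polynomial approximation by the heat flow was announced by Bizeul and Klartag; see arXiv:2612.27425, Theorem 40, and arXiv:2612.44755. Appendix A follows the same plan of monotonicity, order of vanishing and integration. We apply it to functions of the *incomplete record*, pattern included. Our claims of novelty concern the efficiency theorems and not this method.

### 1.2 Contributions

**A dimension-free efficiency gap.** Under Assumptions 1 and 2, an order of $O(\varepsilon^{-1}\log(e/\pi_0))$ gives relative efficiency $1-\varepsilon$ for every target (Theorem 2). The implied constant depends only on $q$, $\eta$ and $K$. The logarithm cannot be improved, and Assumption 1 cannot be dropped (Proposition 1).

**A sharp threshold for uniform efficiency.** For binary data in the standard design, we give a fully data-driven estimator of a bounded mean. It is uniformly efficient, over the class of Section 4, when $p=N^{o(1)}$. If $p$ grows as any power of $N$, no estimator is (Theorem 3).

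**Inference without complete cases.** For a target involving few modalities, low-order estimators approach the efficiency bound of the model that leaves nonresponse on the other modalities unrestricted. If $(1-q)\Gamma<1$, they approach $V^\star$ itself, uniformly in $p$ (Theorem 4).

### 1.3 Organization and notation

Section 2 defines the truncated estimator, and Section 3 bounds its efficiency gap. Section 4 proves the threshold, and Section 5 removes complete cases. Proofs are in the Appendix. Unmarked norms and inner products are those of $L^2(P)$. We write $r+j=r\cup\{j\}$, $r-j=r\setminus\{j\}$ and $I_j=\mathbb I(j\in R)$. The main constant is
$$\kappa=\int_q^1\frac{(1-t)^{\eta-1}}{t}\,dt\ \ge\ \frac{(1-q)^\eta}{\eta}.$$

## 2. Estimation with a truncated hierarchy

### 2.1 A motivating example

Take independent uniform signs in design (1). The interaction $\prod_{j\in s}Z_j$ is an eigenfunction of $\mathcal M$, with eigenvalue
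$$\lambda_s=\mathbb P(R\supseteq s)=\pi_0+(1-\pi_0)q^{|s|}.$$
Once $q^{|s|}\ll\pi_0$, the incomplete records add almost no information about it. High-order interactions can therefore be left to the complete cases.

This argument fails under dependence. Even $\mathcal A_rZ_1$ can contain interactions of every order among the observed modalities, with coefficients that change with $r$. We need a single low-order expansion that serves all patterns at once.

### 2.2 The order-$k$ estimator

Let $\Lambda_s(Z)=\mathbb P(R\supseteq s\mid Z)$. For square-integrable components $g=(g_s)_{|s|\le k}$, define
$$\varphi_g(\theta)=\frac{\mathbb I(R=[p])}{\pi_{[p]}(Z)}\psi^F(Z,\theta)+\sum_{|s|\le k}\omega_s\,g_s(Z_s),\qquad
\omega_s=\mathbb I(R\supseteq s)-\frac{\mathbb I(R=[p])\Lambda_s(Z)}{\pi_{[p]}(Z)}.\tag{3}$$
This function is observable under MAR, because $\Lambda_s$ is evaluated only on complete cases.

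Since $\mathbb E[\omega_s\mid Z]=0$, we have $\mathbb E[\varphi_g(\theta)\mid Z]=\psi^F(Z,\theta)$ for every $g$ and every $P$. Validity therefore does not depend on Assumption 1. Write $\varphi_g=\varphi_g(\theta^\star)$. Under the usual Z-estimation conditions, the resulting estimator has asymptotic variance $A^{-1}\mathbb V(\varphi_g)A^{-\top}$.

Under MCAR, RAY is the case $k=p$, $g_s=\mathcal P_s\psi/\lambda_s$, where $\mathcal P_s$ are the components of Xu et al. (2025). We truncate the order and leave the components free.

### 2.3 Low-order structure of imputation functions

**Theorem 1** (One expansion for all patterns). *Suppose Assumption 1 holds. Let $h\in L^2(P)$ and $F=\sum_rb_r\|\mathcal A_rh\|^2$. For every $k\ge0$ there are $g_s\in L^2(Z_s)$ such that, for all $\delta\in(0,1]$,*
$$\sum_rb_r\Big\|\mathcal A_rh-\sum_{s\subseteq r,\,|s|\le k}g_s\Big\|^2\le\frac{4\{F\log(1/\delta)+\delta\|h\|^2\}}{\kappa(k+1)}.\tag{4}$$

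No regularity of $h$ is required. The error is controlled mainly by $F$, the information that incomplete records carry about the score $h$. The full-data information $\|h\|^2$ enters with a weight $\delta$ that can be made small at logarithmic cost. We will take $\delta=\pi_0$, so that the complete cases absorb this term.

## 3. Efficiency gap of the truncated estimator

### 3.1 Bounding the efficiency gap

**Theorem 2** (Dimension-free efficiency). *Suppose Assumptions 1 and 2 hold, and let*
$$\varepsilon_k=\frac{4K\log(e/\pi_0)}{\kappa(k+1)}.$$
*If $\varepsilon_k<1$, then for every $\psi$ there are components $(g_s)_{|s|\le k}$ with*
$$V^\star\preceq\mathbb V(\varphi_g)\preceq\frac{V^\star}{1-\varepsilon_k}.$$

Thus at most $(p+1)^k$ functions, each of at most $k$ modalities, replace the $2^p$ pattern-specific functions. The bound is multiplicative and holds for all linear contrasts of $\theta^\star$ simultaneously.

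The same proof covers arbitrary blockwise designs that have item nonresponse within blocks.

**Corollary 1** (Blockwise designs). *Suppose Assumption 1 holds. With probability $\pi_0$ a unit is measured completely. Otherwise it is assigned a panel $W\subseteq[p]$ from an arbitrary known law, and answers each $j\in W$ independently with known probability $q_{W,j}\in(0,q]$. Assignments are recorded, and all of this is independent of $Z$. Then the bound of Theorem 2 holds with $K=1$, for an unbiased estimating function that equals $\sum_{s\subseteq R,|s|\le k}g_{W,s}(Z_s)$ on units with panel $W$.*

### 3.2 When high order is necessary

**Proposition 1.** *Let $\eta$ be an integer. Let $Z$ consist of $p/\eta\ge k+1$ independent uniform signs, each repeated $\eta$ times. Then Assumption 1 holds. In design (1), let $\psi$ be a product of $k+1$ distinct signs, and put $q_\eta=1-(1-q)^\eta$. Then*
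$$\frac{V^\star}{\min_g\mathbb V(\varphi_g)}=\frac{\pi_0+(1-\pi_0)q^p}{\pi_0+(1-\pi_0)q_\eta^{k+1}}.$$
*Hence relative efficiency at least $1/2$ for all $p$ and all targets requires*
$$k+1\ge\frac{\log\{(1-\pi_0)/\pi_0\}}{\eta\kappa}.$$

By Theorem 2, $k+1\ge8\log(e/\pi_0)/\kappa$ is sufficient. For $\pi_0\le1/4$, the two bounds differ by a factor $O(\eta)$. Since $\eta\kappa\le(1-q)^\eta/q$, the exponential dependence on $\eta$ is unavoidable. In particular, no fixed order works for all laws.

## 4. Efficient inference with a growing number of modalities

Theorem 2 shows that good components exist. We now learn them from the sample.

Fix $q,\pi_0\in(0,1)$ in design (1), and fix $\eta>1$, $\beta\in(0,1/2)$ and $\sigma\in(0,1)$. Let $\mathcal C_p$ be the set of pairs $(P,f)$ such that:

- $P$ is a law on $\{-1,1\}^p$ that satisfies Assumption 1;
- $P(Z_s=z)\ge\beta^{|s|}$ for all $s$ and $z$;
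- $|f|\le1$ and $\mathbb V_P(f)\ge\sigma^2$.

The function $f$ is known, the target is $\theta=\mathbb E_Pf$, and $\psi=f-\theta$. By Example 1(b), the class contains a family of laws with $2^p-1$ free parameters. For $p=p_N\ge2$, define the minimax inefficiency
$$\mathcal R_N=\inf_{\hat\theta}\ \sup_{(P,f)\in\mathcal C_p}\frac{N\,\mathbb E(\hat\theta-\theta)^2}{V^\star(P,f)}.$$

**Algorithm 1** (Truncated estimator with learned components).

*Step 1.* Set $k=\min\{p-1,\lceil(\log N/\log p)^{1/2}\rceil\}$. For each unit, form
$$U=\frac{\mathbb I(R=[p])f(Z)}{\pi_{[p]}},\qquad X=\big(\omega_s\mathbb I(Z_s=z)\big)_{|s|\le k,\ z\in\{-1,1\}^s}.$$

*Step 2.* On the first $n=\lceil\sqrt N\rceil$ units, let $\hat\gamma$ minimize the average of $(U+\gamma^\top X)^2$ subject to $\|\gamma\|_1\le N^{1/10}$.

*Step 3.* On the remaining units, report the mean $\hat\theta$ of $U+\hat\gamma^\top X$ and its usual Wald interval.

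**Theorem 3** (Sharp threshold for uniform efficiency). *In this setting,*
$$\mathcal R_N\to1\quad\text{if and only if}\quad\log p=o(\log N).$$
*The estimator of Algorithm 1 is unbiased. If $\log p=o(\log N)$, then uniformly over $\mathcal C_p$ it satisfies $N\mathbb E(\hat\theta-\theta)^2/V^\star\to1$, and the coverage of its interval tends to the nominal level.*

For instance, $p=\exp(\sqrt{\log N})$ is allowed. The numbers of patterns and of unknown parameters then exceed every power of $N$. Step 2 is nevertheless a convex quadratic program in $N^{o(1)}$ variables. The impossibility statement applies to all estimators, whatever their computational cost.

## 5. Toward inference without complete cases

Now let $\pi_r=q^{|r|}(1-q)^{p-|r|}$, so that complete cases are exponentially rare. Let $\psi$ be scalar and depend only on $Z_J$. Write $Y=(R\setminus J,Z_{R\setminus J})$ for the incomplete auxiliary record, and put $b^J_c=\mathbb P(R\cap J=c)$.

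Treating $(Z_J,Y)$ as the full data gives
$$\mathcal M_J=\sum_{c\subseteq J}b_c^J\,\mathbb E[\,\cdot\mid Z_c,Y],\qquad V_J=\mathbb E[\psi\,\mathcal M_J^{-1}\psi]\ge V^\star.$$
The quantity $V_J$ is the efficiency bound when the nonresponse outside $J$ is left unrestricted. Consider
$$\varphi=\frac{\mathbb I(R\supseteq J)}{q^{|J|}}\psi+\sum_{c\subsetneq J}\Big\{\mathbb I(R\cap J=c)-\frac{b^J_c\,\mathbb I(R\supseteq J)}{q^{|J|}}\Big\}T_c,\qquad
T_c=\sum_{s\subseteq R\setminus J,\,|s|\le k}g_{c,s}(Z_{c\cup s}).\tag{5}$$
For all choices of components, $\mathbb E[\varphi\mid Z_J,Y]=\psi$. Each term involves at most $|J|+k$ modalities.

**Theorem 4** (No complete cases).

*(a) Under Assumption 1, for every $k\ge0$ the components in (5) can be chosen so that*
$$\mathbb V(\varphi)\le V_J+\frac{16\,\eta\,\|\psi\|^2}{(1-q)^\eta\,q^{5|J|}\,(k+1)}.$$

*(b) Suppose $\psi$ depends only on $Z_u$, and $\varrho=(1-q)\Gamma<1$, with $\Gamma$ as in Example 1(a). For every $m\ge1$ there is $J\supseteq u$ with $|J|\le|u|+m$ and*
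$$V_J\le V^\star+\frac{|u|^2\,\|\psi\|^2}{q^{|u|}(1-\varrho)^2\,m}.$$

Under the condition in (b), Assumption 1 holds with $\eta=1+\Gamma$. Choosing first $m$ and then $k$ brings $\mathbb V(\varphi)$ within any prescribed factor $1+\varepsilon$ of $V^\star$, at an order that does not depend on $p$. The condition permits any finite $\Gamma$ when the nonresponse rate $1-q$ is small enough.

## 6. Discussion

Under the assumptions above, almost all the information in incomplete records can be extracted through low-order interactions. This holds even when the law and the target contain interactions of every order. It justifies truncating the RAY hierarchy, provided the retained components are fitted rather than fixed by the inclusion–exclusion formula.

Several limitations remain. The mechanism is assumed known, and Theorem 2 covers only MAR mechanisms comparable to independent nonresponse. Strong latent factors can make $\eta$ grow with $p$. The constants are too large to guide the choice of $k$ in practice, and we do not know whether the rate $1/k$ is optimal. Theorems 2 and 4 are population statements, and we prove that the components can be learned only in the setting of Theorem 3. Finally, we do not know how far the condition $(1-q)\Gamma<1$ can be relaxed.

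---

# Supplementary Materials

## A. Proofs for the low-order approximation

### A.1 Setup

Assumption 1 is in force throughout this appendix. Fix disjoint sets $c,W\subseteq[p]$. The modalities in $c$ are always observed, and those in $W$ may be missing. Theorem 1 is the case $c=\emptyset$, $W=[p]$. Here $r$ and $s$ denote subsets of $W$, indices $i,j$ lie in $W$, and $\mathcal A_r$ abbreviates $\mathcal A_{c\cup r}$.

An *array* is a family $v=(v(r))_r$ with $v(r)\in L^2(Z_{c\cup r})$. Let $\mathcal T_k$ consist of the arrays
$$v(r)=\sum_{s\subseteq r,\,|s|\le k}g_s(Z_{c\cup s}).$$
By Möbius inversion, $v\in\mathcal T_k$ exactly when $\sum_{r\subseteq s}(-1)^{|s\setminus r|}v(r)=0$ for all $|s|>k$. Hence $\mathcal T_k$ is closed.

Let $U_j$ be independent uniform variables on $[0,1]$, independent of $Z$. For $0<x<1$, put
$$q_j(x)=\frac{xq_j}{q},\qquad R_x=\{j:U_j\le q_j(x)\},\qquad w_j=\frac{q_j(x)}{1-q_j(x)}\le\frac{x}{1-x}.$$
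Write $b_r(x)=\mathbb P(R_x=r)$, and let $\mathbb E_x$ denote expectation with $R=R_x$. For $j\in r$, let $\nabla_jv(r)=v(r)-v(r-j)$.

We have $b_{r+j}(x)=w_jb_r(x)$ for $j\notin r$, and $x\partial_x\log b_r(x)=|r|-\sum_{j\notin r}w_j$. These give, for integrable families $\Phi_j$ and $\Phi$ that do not depend on $x$,
$$\mathbb E_x\sum_{j\in R}\Phi_j(R-j)=\mathbb E_x\sum_{j\notin R}w_j\Phi_j(R),\tag{A1}$$
$$x\partial_x\,\mathbb E_x\Phi(R)=\mathbb E_x\sum_{j\in R}\nabla_j\Phi(R).\tag{A2}$$

Define
$$\mathsf Dv(r)=\sum_{j\in r}\nabla_jv(r),\qquad \mathsf Bv(r)=\sum_{j\notin r}w_j\{\mathcal A_rv(r+j)-v(r)\},\qquad \mathcal E_x(u,v)=\mathbb E_x\sum_{j\in R}\nabla_ju\,\nabla_jv .$$
By (A1) and the tower property, $\mathbb E_x\sum_{j\in R}u(R-j)\nabla_jv(R)=\mathbb E_x[u\,\mathsf Bv]$. Therefore
$$\mathcal E_x(u,v)=\mathbb E_x[u(\mathsf Dv-\mathsf Bv)].\tag{A3}$$

A *flow* is a differentiable family of arrays satisfying $x\partial_xv_x=-\mathsf Bv_x$. Apply (A2) to a product of two flows, using
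$$\nabla_j(uv)(r)=\nabla_ju\,\nabla_jv+u(r-j)\nabla_jv+v(r-j)\nabla_ju .$$
The last two terms cancel the contributions of $\partial_xu_x$ and $\partial_xv_x$. Thus
$$x\partial_x\,\mathbb E_x[u_xv_x]=\mathcal E_x(u_x,v_x).\tag{A4}$$

### A.2 A monotonicity formula

**Lemma 1.** *Let $v_x$ be a flow with $F(x)=\mathbb E_xv_x^2>0$, and put $E(x)=\mathcal E_x(v_x,v_x)=xF'(x)$. Then*
$$\nu(x)=\frac{E(x)}{F(x)(1-x)^{\eta-1}}$$
*is nondecreasing.*

*Proof.* *Step 1: differentiate $E$.* This is a Bochner-type calculation, as in Boudou et al. (2006). Write $v=v_x$ and $\Phi(r)=\sum_{i\in r}\{\nabla_iv(r)\}^2$. Then
$$\sum_{j\in r}\nabla_j\Phi(r)=\Phi(r)+\sum_{i\ne j\in r}\big[\{\nabla_iv(r)\}^2-\{\nabla_iv(r-j)\}^2\big],$$
where the last sum runs over ordered pairs.

For $i\notin s$, put $a_i(s)=v(s+i)-v(s)$. Fix $i\neq j$ in $r$, and let $s=r-i-j$ and $y=v(r)-v(s)$. Then $\nabla_iv(r)=y-a_j(s)$ and $\nabla_iv(r-j)=a_i(s)$. The terms $(i,j)$ and $(j,i)$ add up to
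$$(y-a_j)^2+(y-a_i)^2-a_i^2-a_j^2=2\{(y-a_i)(y-a_j)-a_ia_j\}.$$
Hence
$$\sum_{j\in r}\nabla_j\Phi(r)=\{\mathsf Dv(r)\}^2-\sum_{i\ne j\in r}(a_ia_j)(r-i-j).$$

Use (A2), and then (A1) twice. By (A3), the dependence of $v$ on $x$ contributes $-2\mathbb E_x[\mathsf Bv(\mathsf Dv-\mathsf Bv)]$. We obtain
$$xE'=\mathbb E_x(\mathsf Dv-\mathsf Bv)^2+\mathbb E_x\Big[(\mathsf Bv)^2-\sum_{i\ne j\notin R}w_iw_j\,a_i(R)a_j(R)\Big].\tag{A5}$$

*Step 2: use bounded dependence.* Fix $R=r$, and put $m_j=\mathcal A_ra_j$ and $\bar a_j=a_j-m_j$. Then $\mathsf Bv(r)=\sum_{j\notin r}w_jm_j$. The bracket in (A5) has $P$-expectation
$$\sum_jw_j^2\|m_j\|^2+\sum_jw_j^2\|\bar a_j\|^2-\Big\|\sum_jw_j\bar a_j\Big\|^2\ \ge\ -\frac{(\eta-1)x}{1-x}\sum_jw_j\|a_j\|^2,$$
by Assumption 1. By (A1), the last sum averages over $r$ to $E$.

*Step 3: conclude.* By (A3) and Cauchy–Schwarz, $E^2\le F\,\mathbb E_x(\mathsf Dv-\mathsf Bv)^2$. Hence
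$$xE'\ge\frac{E^2}{F}-\frac{(\eta-1)x}{1-x}E.$$
Since $xF'=E$, this says $(E/F)'\ge-(\eta-1)(E/F)/(1-x)$, which is $\nu'\ge0$. ∎

### A.3 Thinning

**Lemma 2.** *Let $v\ne0$ be an array. For $0<x\le q$, define $v_x(R_x)=\mathbb E[v(R_q)\mid R_x,Z_{c\cup R_x}]$. Then $v_x$ is a flow with $v_q=v$ and $F>0$. If $v\perp\mathcal T_k$ under $\mathbb E_q$, then $F(0+)=0$ and $\nu\ge k+1$ on $(0,q]$.*

*Proof.* *Step 1: the flow equation.* Given $R_x=r$, each $j\notin r$ belongs to $R_q$ independently with probability $t_j$, where $1-t_j=(1-q_j)/\{1-q_j(x)\}$. Thus
$$v_x(r)=\sum_{s\supseteq r}\ \prod_{j\in s\setminus r}t_j\prod_{j\notin s}(1-t_j)\ \mathcal A_rv(s).\tag{A6}$$
This expression is affine in $t_j$, and setting $t_j=1$ gives $\mathcal A_rv_x(r+j)$. So
$$(1-t_j)\,\partial_{t_j}v_x(r)=\mathcal A_rv_x(r+j)-v_x(r).$$
Together with $x\partial_xt_j=-w_j(1-t_j)$, this is the flow equation.

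Take $r$ maximal among the sets with $v(r)\ne0$. By (A6), $v_x(r)$ is a positive multiple of $v(r)$. Hence $F>0$.

*Step 2: the order of vanishing.* Let $v\perp\mathcal T_k$. Given $R_q$, the set $R_x$ keeps each element independently with probability $x/q$. For $f\in L^2(Z_{c\cup r})$, inclusion–exclusion gives
$$b_r(x)\langle v_x(r),f\rangle=\sum_{s\supseteq r}(-1)^{|s\setminus r|}(x/q)^{|s|}\,\mathbb E_q[v(R)\,f\,\mathbb I(R\supseteq s)].$$
The terms with $|s|\le k$ vanish by orthogonality. Taking the supremum over unit vectors $f$ gives $b_r(x)\|v_x(r)\|=O(x^{\max(k+1,|r|)})$. Since $b_r(x)\asymp x^{|r|}$,
$$F(x)=\sum_rb_r(x)\|v_x(r)\|^2=O(x^{k+1}).$$

By (A6), $F$ is a rational function of $x$. So $xF'/F$ tends, as $x\downarrow0$, to the order of the zero of $F$, which is at least $k+1$. The implied constants above may depend on $p$, but they do not affect this limit. Lemma 1 now gives $\nu\ge k+1$. ∎

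**Lemma 3.** *Every array $u$ satisfies*
$$\min_{T\in\mathcal T_k}\mathbb E_q(u-T)^2\le\frac{4H}{k+1},\qquad H=\frac{\mathcal E_q(u,u)}{(1-q)^{\eta-1}}.$$

*Proof.* Let $v$ be the residual of $u$ after projection onto $\mathcal T_k$. We may assume $v\ne0$. Form the flows $u_x$ and $v_x$ of Lemma 2.

The product $\nu_uF_u$ is nondecreasing, so $E_u(x)\le H(1-x)^{\eta-1}$. Lemma 2 gives $(1-x)^{\eta-1}\le E_v/\{(k+1)F_v\}$. Therefore
$$\mathcal E_x(u_x,v_x)\le\sqrt{E_uE_v}\le\sqrt{\frac H{k+1}}\ \frac{xF_v'}{\sqrt{F_v}}.$$
Now integrate (A4) from $0$ to $q$. The boundary term at zero vanishes because $F_v(0+)=0$. Hence
$$F_v(q)=\mathbb E_q[uv]\le2\sqrt{\frac{H\,F_v(q)}{k+1}},$$
which is the claim. ∎

### A.4 Proof of Theorem 1

We prove (4) for general $c$ and $W$. The array $u(r)=\mathcal A_rh$ satisfies $\mathsf Bu=0$, so it is a constant flow on all of $(0,1)$. We may assume $u\ne0$. Then $0<F_u(x)\le\|h\|^2$, and $F_u(q)=F$. Lemma 1, applied above $q$, gives
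$$\log\frac{\|h\|^2}{F}\ge\int_q^1\nu_u(x)\frac{(1-x)^{\eta-1}}{x}\,dx\ge\kappa\,\nu_u(q).$$
Thus, in Lemma 3,
$$\kappa H=\kappa\,\nu_u(q)F\le F\log\frac1\delta+F\log\frac{\delta\|h\|^2}{F}\le F\log\frac1\delta+\delta\|h\|^2.$$
This proves (4). ∎

## B. Proofs for the efficiency gap

### B.1 Proof of Theorem 2

*Step 1: define a truncated information operator.* Let $\mathcal H$ be the Hilbert space of families $T=(T_r)_{r\ne[p]}$ with $T_r\in L^2(Z_r)$, normed by
$$\|T\|_{\mathcal H}^2=\sum_{r\ne[p]}\mathbb E[\pi_rT_r^2].$$
Define $\mathcal Sh=(\mathcal A_rh)_{r\neq[p]}$. Its adjoint is $\mathcal S^*T=\sum_{r\ne[p]}\pi_rT_r$, so $\mathcal M=\pi_{[p]}+\mathcal S^*\mathcal S$.

The families $T_r=\sum_{s\subseteq r,|s|\le k}g_s$ form a subspace of $\mathcal H$. It is closed, by Möbius inversion and the lower bound on $\pi_r$. Let $\Pi$ be the orthogonal projection onto it, and set
$$\mathcal M_k=\pi_{[p]}+\mathcal S^*\Pi\mathcal S\succeq\pi_0\mathcal I.$$

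*Step 2: compare the two operators.* Fix $h$, and let $F$ be as in Theorem 1. Since $\langle h,\mathcal Mh\rangle=\sum_r\mathbb E[\pi_r(\mathcal A_rh)^2]$, Assumption 2 gives
$$\langle h,\mathcal Mh\rangle\ge\max\{\alpha F,\ \pi_0\|h\|^2\}.$$
Theorem 1 with $\delta=\pi_0$ then yields
$$\langle h,(\mathcal M-\mathcal M_k)h\rangle=\|(\mathcal I-\Pi)\mathcal Sh\|_{\mathcal H}^2\le\frac{4K\alpha\{F\log(1/\pi_0)+\pi_0\|h\|^2\}}{\kappa(k+1)}\le\varepsilon_k\langle h,\mathcal Mh\rangle.$$
So $\mathcal M_k\succeq(1-\varepsilon_k)\mathcal M$. Inversion reverses the order of positive operators, and hence $\mathcal M_k^{-1}\preceq(1-\varepsilon_k)^{-1}\mathcal M^{-1}$.

*Step 3: construct the components.* For scalar $\psi$, let $h=\mathcal M_k^{-1}\psi$ and $T=\Pi\mathcal Sh$, and let $g$ be the components of $T$. By (3), $\varphi_g=T_r$ when $R=r\ne[p]$. When $R=[p]$,
$$\varphi_g=\frac{\psi-\mathcal S^*T}{\pi_{[p]}}=h.$$
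Therefore
$$\mathbb V(\varphi_g)=\mathbb E[\pi_{[p]}h^2]+\|\Pi\mathcal Sh\|_{\mathcal H}^2=\langle\psi,\mathcal M_k^{-1}\psi\rangle.\tag{B1}$$
Step 2 gives the upper bound. The construction is linear in $\psi$, so applying it coordinatewise gives the matrix inequality. The lower bound is (2). ∎

### B.2 Proof of Corollary 1

Index $\mathcal H$ by the pairs $(W,r)$ with $r\subseteq W$, weighted by their probabilities, and put $(\mathcal Sh)_{W,r}=\mathcal A_rh$. Then $\mathcal M=\pi_0\mathcal I+\mathcal S^*\mathcal S$. Apply Appendix A.4 to each panel with $c=\emptyset$, and sum over panels. This gives
$$\|(\mathcal I-\Pi)\mathcal Sh\|_{\mathcal H}^2\le\frac{4\{\|\mathcal Sh\|_{\mathcal H}^2\log(1/\pi_0)+\pi_0\|h\|^2\}}{\kappa(k+1)}\le\varepsilon_k\langle h,\mathcal Mh\rangle .$$
Now repeat Step 3 above, giving the completely measured units the value $(\psi-\mathcal S^*T)/\pi_0$. ∎

### B.3 Proof of Proposition 1

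Given any $Z_s$, the groups of copies are independent. Cauchy–Schwarz within each group then gives Assumption 1.

If $r$ meets all $k+1$ groups that appear in $\psi$, then $\mathcal A_r\psi=\psi$. Otherwise $\mathcal A_r\psi=0$. Hence $1/V^\star=\pi_0+(1-\pi_0)q_\eta^{k+1}$.

Also $\psi\perp g_s$ whenever $|s|\le k$, and the weights $\omega_s$ depend only on $R$. The two terms of (3) are therefore uncorrelated, and $\min_g\mathbb V(\varphi_g)=1/\pi_{[p]}$. This proves the formula.

Letting $p\to\infty$, relative efficiency $1/2$ requires $(1-\pi_0)q_\eta^{k+1}\le\pi_0$. The stated bound follows, because $1-(1-t)^\eta\ge t$ gives
$$\log\frac1{q_\eta}=\int_q^1\frac{\eta(1-t)^{\eta-1}}{1-(1-t)^\eta}\,dt\le\eta\kappa. \qquad ∎$$

## C. Proof of Theorem 3

### C.1 Attainability

Since $\mathbb EX=0$ and $\mathbb EU=\theta$, sample splitting makes $\hat\theta$ unbiased. Now assume $\log p=o(\log N)$. All bounds below are uniform over $\mathcal C_p$.

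We have $k\log p=o(\log N)$. So the dimension $m\le(3p)^k$ of $X$ is $N^{o(1)}$, and so is $C^k$ for every constant $C\geq 1$. Also $\sigma^2\le V^\star\le1/\pi_0$, because $\pi_0\mathcal I\preceq\mathcal M\preceq\mathcal I$.

*Step 1: a nearly efficient coefficient vector.* Let $g$ and $T$ be as in (B1). If $k=p-1$, then $\Pi=\mathcal I$ and $\mathbb V(\varphi_g)=V^\star$. Otherwise $k\ge(\log N/\log p)^{1/2}\to\infty$. In both cases $\mathbb V(\varphi_g)=\{1+o(1)\}V^\star$.

The identity
$$U+\theta\omega_\emptyset+\sum_{|s|\le k}\omega_sg_s=\theta+\varphi_g$$
defines $\gamma^\star$ with $\mathbb V(U+\gamma^{\star\top}X)=\mathbb V(\varphi_g)$.

*Step 2: this vector is feasible.* By (B1), $\sum_{r\ne[p]}b_r\|T_r\|^2\le1/\{\pi_0(1-\pi_0)\}$. Put $T_{[p]}=\sum_sg_s$. No set of size at most $k$ contains $[k+1]$, so
$$\sum_{e\subseteq[k+1]}(-1)^{|e|}T_{[p]\setminus e}=0.$$
Cauchy–Schwarz gives
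$$b_{[p]}\|T_{[p]}\|^2\le\Big(\frac2{1-q}\Big)^{k+1}\sum_{r\ne[p]}b_r\|T_r\|^2.$$
Thus $\sum_rb_r\|T_r\|^2\le N^{o(1)}$.

For fixed $z$, the map $r\mapsto T_r(z)$ is a multilinear polynomial of degree at most $k$ in the response indicators. Its monomial coefficients are the $g_s(z_s)$. Expand it in the basis $\prod_{j\in t}(I_j-q)/\sqrt{q(1-q)}$, which is orthonormal under $(b_r)$. Cauchy–Schwarz and Parseval give
$$g_s(z_s)^2\le m\{q(1-q)\}^{-k}\sum_rb_rT_r(z)^2 .$$
Take expectations and use $P(Z_s=z_s)\ge\beta^k$. This shows $\max_{s,z}|g_s(z)|\le N^{o(1)}$. Hence $\|\gamma^\star\|_1\le N^{1/10}$ for large $N$.

*Step 3: the cost of learning.* The entries of $(U,X)$ are bounded by $1/\pi_0$. Their empirical second-moment matrix therefore has expected maximal entrywise error at most $(m+1)\pi_0^{-2}n^{-1/2}$. Over the constraint set, the expected uniform error of the objective is at most
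$$(1+N^{1/10})^2(m+1)\pi_0^{-2}n^{-1/2}\le N^{-1/20+o(1)}.$$

The population objective is $\theta^2+\mathbb V(U+\gamma^\top X)$. Let $\hat v$ be this variance evaluated at $\gamma=\hat\gamma$. Then $\mathbb E\hat v\le V^\star+o(1)$, while $\hat v\ge V^\star$ by (2). Since $\mathbb E(\hat\theta-\theta)^2=\mathbb E\hat v/(N-n)$, the risk statement follows.

Given $\hat\gamma$, the summands of $\hat\theta$ are independent, bounded by $O(N^{1/10})$, and have variance at least $\sigma^2$. The Berry–Esseen theorem gives uniform asymptotic normality. Chebyshev's inequality gives uniform ratio-consistency of the sample variance. This proves the coverage statement.

### C.2 Impossibility

Take $f=Z_1$, and put $\lambda=\mathbb P(1\in R)=\pi_0+(1-\pi_0)q$. Choose $a\in(0,1/4]$ with
$$\frac{1+2a}{1-2a}\le\eta,\qquad1-2a\ge2\beta,\qquad1-a^2\ge\sigma^2.$$

*Step 1: a product submodel.* For $|\theta|\le a$, let $P_\theta$ have density $1+\theta z_1$ with respect to the uniform law. Then $(P_\theta,f)\in\mathcal C_p$ and $V^\star=(1-\theta^2)/\lambda$.

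The pair $(I_1,I_1Z_1)$ is sufficient. Its law does not depend on $p$, and its Fisher information at zero is $\lambda$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for every possibly randomized estimator and every $B>0$,
$$\liminf_N\sup_{|\theta|\le a}\mathbb E_\theta\min\{N(\hat\theta-\theta)^2,B\}\ge\mathbb E\min\{\xi^2/\lambda,B\},\tag{C1}$$
where $\xi$ is standard normal. Hence $\liminf\mathcal R_N\ge1$ always. With Appendix C.1, this proves the "if" part.

For the converse, pass to a subsequence along which $p\ge N^\tau$ for some $\tau>0$.

*Step 2: hide a useful predictor.* Fix an odd integer $\ell>2/\tau$, and let $D=\binom{p-1}{\ell}$, so that $N^2/D\to0$. For $\zeta\in\mathbb R^D$, set
$$G_\zeta(z)=D^{-1/2}\sum_{s\subseteq[p]-1,\ |s|=\ell}\zeta_s\chi_s(z),\qquad\chi_s(z)=\prod_{j\in s}z_j .$$
Let $P_{\theta,\zeta}$ have density $1+z_1(\theta+a\sin G_\zeta)$.

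Under this law, $(Z_2,\dots,Z_p)$ is uniform. Since $\ell$ is odd, $\mathbb E\sin G_\zeta=0$, and so $\mathbb EZ_1=\theta$. The density lies in $[1-2a,1+2a]$. By Example 1(b) and the choice of $a$, $(P_{\theta,\zeta},f)\in\mathcal C_p$ for every $\zeta$. We give $\zeta$ the prior $\mathcal N(0,I_D)$.

*Step 3: the predictor lowers the efficiency bound.* Represent design (1) with a label $L$, equal to one for units subject to item nonresponse and zero otherwise. Put
$$\varphi=\frac{I_1(Z_1-\theta)}{\lambda}-t\,L\,(I_1-q)\,D^{-1/2}\sum_s\zeta_s\chi_s\mathbb I(R\supseteq s).$$
Then $\mathbb E[\varphi\mid Z]=Z_1-\theta$. Averaging over $L$ given $R$ produces an observed-data function with the same conditional mean and no larger variance. So $V^\star(P_{\theta,\zeta})\le\mathbb E\varphi^2$ by (2).

With $c_\ell=(1-\pi_0)(1-q)q^{\ell+1}$, orthonormality of the $\chi_s$ gives
$$\mathbb E\varphi^2=\frac{1-\theta^2}{\lambda}-\frac{2t\,a\,c_\ell}{\lambda}\,\mathbb E[G_\zeta\sin G_\zeta]+t^2c_\ell\,\mathbb EG_\zeta^2 .$$
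For each fixed $z$, $G_\zeta(z)$ is standard normal under the prior, and $\mathbb E[\xi\sin\xi]=e^{-1/2}$. Taking $t=ae^{-1/2}/\lambda$ yields
$$\mathbb E_\zeta V^\star(P_{\theta,\zeta})\le\frac1\lambda-\Delta,\qquad\Delta=\frac{c_\ell\,a^2}{e\lambda^2}>0.\tag{C2}$$

*Step 4: the predictor cannot be detected.* Let $\Psi(\zeta,\zeta')=\mathbb E[\sin G_\zeta\sin G_{\zeta'}]$ under the uniform law. A direct calculation gives
$$\mathbb E_\theta\Big[\frac{dP_{\theta,\zeta}}{dP_\theta}\frac{dP_{\theta,\zeta'}}{dP_\theta}\Big]=1+\frac{a^2}{1-\theta^2}\Psi(\zeta,\zeta').$$
For fixed $\zeta'$, the function $\Psi$ is odd in $\zeta$. Its gradient has entries $D^{-1/2}\mathbb E[\chi_s\cos G_\zeta\sin G_{\zeta'}]$, so it is $D^{-1/2}$-Lipschitz by Bessel's inequality.

A centred $L_0$-Lipschitz function of a standard Gaussian vector has moment generating function at most $\exp(y^2L_0^2/2)$ at $y$ (Boucheron et al., 2013, Theorem 5.5). Since $a^2\le1-\theta^2$,
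$$1+\chi^2\big(\mathbb E_\zeta P_{\theta,\zeta}^{\otimes N}\,\big\|\,P_\theta^{\otimes N}\big)\le\mathbb E_{\zeta,\zeta'}\exp\Big(\frac{Na^2\Psi}{1-\theta^2}\Big)\le\exp\Big(\frac{N^2}{2D}\Big)\to1.$$
The total variation distance thus tends to zero, uniformly in $\theta$. The same holds for the observed data, which come from the full data through a fixed channel.

*Step 5: conclude.* Suppose an estimator has worst-case risk ratio at most $\bar R$ along a further subsequence. By (C2) and Step 4,
$$\sup_{|\theta|\le a}\mathbb E_\theta\min\{N(\hat\theta-\theta)^2,B\}\le\bar R\,(1/\lambda-\Delta)+o(1).$$
Apply (C1) and let $B\to\infty$. This gives $\bar R\ge1/(1-\lambda\Delta)>1$, so $\mathcal R_N$ does not tend to one. ∎

## D. Proof of Theorem 4

### D.1 Part (a)

*Step 1: the dual form of Assumption 1.* For $f\in L^2(P)$, put $a_j=(\mathcal A_{s+j}-\mathcal A_s)f$. Then $\sum_j\|a_j\|^2=\langle f,\sum_ja_j\rangle$. Assumption 1 and Cauchy–Schwarz give
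$$\sum_{j\notin s}\|(\mathcal A_{s+j}-\mathcal A_s)f\|^2\le\eta\|f\|^2.\tag{D1}$$

*Step 2: the optimal components vary little with the pattern.* Put $W=[p]\setminus J$ and $\pi=q^{|J|}$. On the event $R\setminus J=r$, the function $h=\mathcal M_J^{-1}\psi$ equals $h(r)=\mathcal M_{J,r}^{-1}\psi$. Here
$$\mathcal M_{J,r}=\sum_{c\subseteq J}b^J_c\mathcal A_{c\cup r}\succeq\pi\mathcal I\quad\text{on }L^2(Z_{J\cup r}).$$
In particular, $\|h(r)\|\le\|\psi\|/\pi$.

For $j\in W\setminus r$, subtracting the equations for $r$ and $r+j$ gives
$$\mathcal M_{J,r+j}\{h(r+j)-h(r)\}=-\sum_cb^J_c(\mathcal A_{c\cup r+j}-\mathcal A_{c\cup r})h(r).$$
By convexity and (D1), $\sum_j\|h(r+j)-h(r)\|^2\le\eta\|\psi\|^2/\pi^4$.

Let $T_c^\star(r)=\mathcal A_{c\cup r}h(r)$. Then
$$T^\star_c(r+j)-T^\star_c(r)=\mathcal A_{c\cup r+j}\{h(r+j)-h(r)\}+(\mathcal A_{c\cup r+j}-\mathcal A_{c\cup r})h(r).$$
The squared norms of these increments sum over $j$ to at most $4\eta\|\psi\|^2/\pi^4$. By (A1),
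$$\mathcal E_q(T_c^\star,T_c^\star)\le\frac{4\eta\|\psi\|^2}{(1-q)\pi^4}.$$

*Step 3: truncate.* Apply Lemma 3 with the sets $c$ and $W$. It gives $T_c$ of the form in (5) such that $\delta_c=T_c-T_c^\star$ satisfies
$$\mathbb E\delta_c^2\le\frac{16\eta\|\psi\|^2}{(1-q)^\eta\pi^4(k+1)}.$$

Using $T_c^\star$ in (5) produces $\varphi^\star=\mathbb E[h\mid R,Z_R]$, whose variance is $V_J$. The difference $\varphi-\varphi^\star$ is observable and has conditional mean zero given $(Z_J,Y)$. It is therefore orthogonal to $h$, and hence to $\varphi^\star$. Finally,
$$\mathbb E(\varphi-\varphi^\star)^2=\sum_{c\subsetneq J}b^J_c\,\mathbb E\delta_c^2+\frac1\pi\mathbb E\Big(\sum_{c\subsetneq J}b^J_c\delta_c\Big)^2\le\frac1\pi\max_c\mathbb E\delta_c^2,$$
because $\sum_{c\subsetneq J}b_c^J=1-\pi$. ∎

### D.2 Part (b)

We combine a contraction argument in the style of Dobrushin's uniqueness condition with the standard analysis of greedy approximation. Norms in this subsection are those of $L^2(R,Z_R)$. Put $\xi_i=I_i-q$. Let $Q_i$ be the orthogonal projection onto the functions $\xi_i\,g(R-i,Z_{R-i})$.

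*Step 1: the projections nearly commute.* Fix $i\ne j$, and let $Y'$ be the observed record with items $i$ and $j$ removed. The range of $Q_i$ is the orthogonal sum of
$$\mathcal U_i=\{\xi_i\,g(Y')\},\qquad\mathcal U_{ij}=\{\xi_i\xi_j\,g(Y')\},\qquad\mathcal N_i=\{\xi_iI_j\,a_j(Y',Z_j):\mathbb E[a_j\mid Y']=0\}.$$
Likewise, the range of $Q_j$ is $\mathcal U_j\oplus\mathcal U_{ij}\oplus\mathcal N_j$.

The indicators $I_i$ and $I_j$ are independent of each other and of $(Z,Y')$. So the five spaces are mutually orthogonal, except for the pair $\mathcal N_i,\mathcal N_j$. For this pair,
$$\langle\xi_iI_ja_j,\ \xi_jI_ia_i\rangle=q^2(1-q)^2\,\mathbb E[a_ia_j],\qquad\|\xi_iI_ja_j\|^2=q^2(1-q)\,\mathbb Ea_j^2 .$$
Conditioning on $R-i-j$ shows that $|\mathbb E[a_ia_j]|\le\rho_{ij}(\mathbb Ea_i^2\,\mathbb Ea_j^2)^{1/2}$.

Writing $\operatorname{pr}$ for orthogonal projection, we obtain
$$Q_jQ_i=\operatorname{pr}_{\mathcal U_{ij}}+\operatorname{pr}_{\mathcal N_j}\operatorname{pr}_{\mathcal N_i},\qquad\|\operatorname{pr}_{\mathcal N_j}\operatorname{pr}_{\mathcal N_i}\|\le(1-q)\rho_{ij}.$$
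Consequently, for every $v$,
$$\|Q_j(\mathcal I-Q_i)v\|\le\|Q_jv\|+(1-q)\rho_{ij}\|Q_iv\|.\tag{D2}$$

*Step 2: greedy projection converges to the efficient function.* Start from $v_0=\mathbb I(R\supseteq u)\psi/q^{|u|}$. Choose $i_t$ to maximize $\|Q_iv_t\|$, call the maximum $d_t$, and set $v_{t+1}=(\mathcal I-Q_{i_t})v_t$.

By (D2), step $t$ lowers $\sum_j\|Q_jv_t\|$ by at least $(1-\varrho)d_t$. Initially $Q_jv_0=0$ for $j\notin u$. Hence
$$\sum_{t\ge0}d_t\le C_0:=\frac{|u|\,q^{-|u|/2}\|\psi\|}{1-\varrho}.$$
So $v_t$ converges to some $v_\infty$ with $Q_iv_\infty=0$ for all $i$.

These equations say that $v_\infty(r)=\mathcal A_rv_\infty(r+i)$ for $i\notin r$. Thus $v_\infty(r)=\mathcal A_rh$, where $h=v_\infty([p])$. Every step preserves $\mathbb E[v_t\mid Z]=\psi$, so $\mathcal Mh=\psi$. Therefore $\|v_\infty\|^2=V^\star$.

*Step 3: stop early.* Some $t<m$ has $d_t\le C_0/m$. The difference $v_t-v_\infty=\sum_{t'\ge t}Q_{i_{t'}}v_{t'}$ is orthogonal to $v_\infty$. Hence
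$$\|v_t\|^2-V^\star=\sum_{t'\ge t}\langle Q_{i_{t'}}v_t,\ Q_{i_{t'}}v_{t'}\rangle\le d_t\,C_0\le\frac{C_0^2}{m}.$$

Let $J=u\cup\{i_0,\dots,i_{t-1}\}$. Then $\mathbb E[v_t\mid Z_J,Y]=\psi$. Applying (2) with full data $(Z_J,Y)$ gives $V_J\le\|v_t\|^2$, which proves the claim. ∎
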